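# When Does a Weighted Signed Network Have a Best Edge Weight Predictor?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many methods predict missing edge weights in a weighted signed network (WSN), and different datasets rank them differently. We determine the graphs on which one method can be asymptotically best. The graph is known and otherwise arbitrary, and the weights lie on a finite rating scale. The competitors are all *trait models*: users carry independent hidden traits of unlimited complexity, with degree-dependent laws, and each rating depends on the traits of its two users. In a graph with $m$ edges, we define the *exposure* of an edge whose ends have degrees $a\le b$ as $\min\{(a+b)/\log m,\ a/\log b\}$. We prove that a predictor matching all trait models exists on every finite scale if and only if all but $o(m)$ edges have exposure $o(1)$. This holds for logarithmic loss on arbitrary weights, and for squared error on weights drawn from a model, both averaged over the number of hidden weights. On a fixed scale of $q$ levels, the threshold is exactly $1/\log q$ for regular graphs, biregular graphs, and graphs of minimum degree $\omega(\log\log m)$. A best predictor exists whenever all subgraphs have average degree $o(\log\log m)$, however large the hubs are, and this order cannot be improved. Our predictor is not efficient. Under Feige's random 3SAT hypothesis, no deterministic polynomial-time predictor has its logarithmic-loss guarantee.**

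## I. Introduction

In a weighted signed network, users rate one another on a scale that runs from strong distrust to strong trust. Kumar, Spezzano, Subrahmanian and Faloutsos [1] studied how to predict such ratings. They gave each user a fairness $f$ and a goodness $g$, and predicted $f(u)g(v)$ for the edge $(u,v)$. They then removed edges from six networks and compared their method with eleven others. It usually won, but not always, and a regression combining the methods did better still.

Such comparisons invite a question that experiments cannot settle: *is there a predictor that no other can improve on?* Fairness and goodness, status and balance all explain a rating by properties of the two users involved. A best predictor should match every such explanation, including one that uses a huge number of properties and is tailored to the network at hand.

Two features of rating networks make this difficult. Most users have few ratings, so their properties cannot be estimated consistently. A few users have very many ratings, so results for uniformly sampled pairs do not apply. We therefore work on *an arbitrary fixed graph*. The answer is governed by one number per edge, its exposure, which depends only on $m$ and the degrees of the two ends.

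**(i) A universal predictor.** On a scale of $q$ levels, suppose almost all edges have exposure at most $(1-\varepsilon)/\log q$. Then one predictor matches the logarithmic loss of every trait model, up to $o(1)$ per edge, *on every assignment of weights*. If the weights come from a trait model, it also attains the Bayes squared error, on average over the number of hidden weights (Theorem 1).

**(ii) A matching obstruction.** Under two degree conditions, a positive fraction of edges with exposure at least $(1+\varepsilon)/\log q$ rules out any such predictor (Theorem 2).

**(iii) A characterization.** For any sequence of graphs, best predictors exist on all finite scales if and only if the exposure of a random edge tends to zero in probability (Theorem 3).

**(iv) Consequences for sparse networks.** When hubs are allowed, the critical density is of order $\log\log m$, whereas for regular graphs it is of order $\log m$ (Corollaries 1 and 2). The answer is also not monotone: enlarging the hubs can destroy a best predictor and then restore it (Example 1).

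These results are asymptotic and concern what can be predicted in principle. We report no experiments.

## II. Related Work

**Prediction in Signed Networks.** Balance and status have been used to predict signs [3], and fairness and goodness to predict weights [1]. Lizurej et al. [4] axiomatize the latter scores and study their manipulation. For unweighted links, Ghasemian et al. [2] ask whether a single best predictor exists. None of the methods they test is best everywhere, so they combine them. Such combinations draw on a finite list of methods, while our competitors form an infinite class of unbounded complexity.

**Guarantees for Restricted Models.** Minimax rates are known for block models and smooth graphons [5]. Regret bounds are known for structured classes of matrices [6], and entrywise bounds for additive and rank-one matrices on arbitrary graphs [7]. These works restrict the form of the matrix. We place no restriction on the rating rule, and our excess error vanishes even at bounded degree.

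**Universal Estimation and Compression.** Competing with an oracle that knows the population goes back to Robbins [8]. Valiant and Valiant [9] achieve this for discrete distributions, and Wu et al. [10] develop empirical Bayes procedures for exchangeable arrays. The closest results concern graph compression. Bhatt et al. [11] treat block models with boundedly many blocks. Delgosha and Anantharam treat marked graphs with a local weak limit [12] and sparse graphons [13]. *To our knowledge, no earlier work characterizes the graphs on which all latent-trait models can be matched at once.*

**Borrowed Techniques.** Mixing over a finite net and applying the chain rule is standard [14]. Our sampling step is a pointwise relative of soft covering [15], [16]. Our use of low-entropy side information resembles the argument of [17]. The hardness proof follows the approach of [19], which turns a learner into a refutation algorithm for random formulas [18].

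## III. Preliminaries

Let $G=(V,E)$ be a directed graph with $m$ edges. It has no loops, no isolated vertices, and at most one edge per ordered pair. The degree $d(u)$ counts incoming and outgoing edges. A *scale* is a set $A\subset[-1,1]$ of finite size $q\ge2$; the Bitcoin networks of [1] have $q=20$. A WSN is a graph together with weights $W\in A^E$. Logarithms are natural unless a base is shown. Asymptotic statements refer to sequences of graphs with $m\to\infty$ and a fixed scale.

A *trait model* $M$ consists of a measurable space of traits, a law on it for each pair (in-degree, out-degree), and a rating rule $p(w\mid x,y)$. Each vertex $u$ independently draws a trait $z_u$ from the law for its degrees. Given the traits, the weights are independent, so

$$P_M(W)=\mathbb E\prod_{(u,v)\in E}p\big(W(u,v)\mid z_u,z_v\big).$$

A *predictor* receives $G$, a list of visible edges with their weights, and a query edge. It returns a distribution on $A$, whose mean is its predicted weight. Any distribution $Q$ on $A^E$ defines a predictor by conditioning. If the edges are predicted and revealed one at a time, in any order, its total logarithmic loss is $-\log Q(W)$.

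## IV. Algorithm: "Exposure" and Score Mixtures

### A. Requirements

We consider two meanings of "best". The first makes no assumption about the weights.

*Definition 1 (**Universality**):* The regret $\mathrm{Reg}$ of a predictor is the supremum of

$$(\text{its total logarithmic loss on }W)-\big(-\log P_M(W)\big)$$

over all weights $W$, all orders of the edges and all trait models $M$. The predictor is *universal* if $\mathrm{Reg}=o(m)$.

The second is modeled on the leave-$N\%$-out experiment of [1], except that we hide weights and leave the graph visible. Draw $W$ from $M$ and order the edges uniformly at random. Let $\mathrm{MSE}_t$ be the mean squared error on edge $t+1$ when the first $t$ weights are visible. Let $\mathrm{MSE}^*_t$ be the least such error of any predictor, which is attained by the conditional mean under $M$.

*Definition 2 (**Bayes matching**):* A predictor is *Bayes-matching* if

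$$\mathrm{Gap}=\sup_M\ \frac1m\sum_{t=0}^{m-1}\big(\mathrm{MSE}_t-\mathrm{MSE}_t^*\big)\longrightarrow0 .$$

Thus Gap is the largest area between the predictor's error curve and the best possible curve.

*Proposition 1:* Every predictor satisfies $\mathrm{Gap}\le 2\,\mathrm{Reg}/m$.

### B. Exposure

For an edge $e$ whose ends have degrees $a\le b$, define

$$\rho(e)=\min\left\{\frac{a+b}{\log m},\ \frac{a}{\log b}\right\},\tag{1}$$

where $a/\log 1=\infty$. Let $\tau(x)$ be the fraction of edges with $\rho(e)>x$.

The weights around a vertex of degree $d$ can distinguish at most $q^d$ kinds of user. If $q^{a+b}\ll m$, the network has room for many edges between the same two kinds, and they can serve as examples for $e$. If $q^a\ll b$, the busier end alone can supply such examples. The inequality $\rho(e)\log q>1$ says that neither source of examples is guaranteed.

*Example 1:* Let each rater rate $a=\lceil(\log\log m)^2\rceil$ sellers, and let each seller receive $b$ ratings.

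- If $b\approx\sqrt{\log m}$, then $\rho\to0$.
- If $b\approx(\log m)^2$, then $\rho\to\infty$.
- If $b\approx m^{1/10}$, then $\rho\to0$.

By Corollary 1 below, a universal predictor exists in the first and third cases. In the second, no predictor is Bayes-matching, even for signs alone. □

### C. Predicted Edge Weight by Score Mixtures

The Score Mixture Algorithm (SMA) takes $G$, $A$ and $\varepsilon\in(0,1)$. Put $s=(1-\varepsilon)\log_q m$ and $L=\lceil s^{\varepsilon/4}\rceil$, and assume $m$ is large enough that $L\ge2$.

1. Call an edge *easy* if $\rho(e)\log q\le1-\varepsilon$. Call a vertex a *hub* if its degree exceeds $s$, and *ordinary* otherwise.
2. Greedily color the ordinary vertices so that neighbors differ and $u$ has a color in $\{1,\dots,d(u)+1\}$. A *class* consists of the ordinary vertices with a given in-degree, out-degree and color.
3. For a class $C$ of degree $d$, put $K_C=L^2q^d$. Each vertex of $C$ independently draws a *score* $(C,i)$. With probability $1/L$ it takes $i=0$, and otherwise $i$ is uniform in $\{1,\dots,K_C\}$. The score of a hub is its own name.
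4. A *cell* is an ordered pair of scores that can occur on an easy edge. A *table* assigns to each cell a distribution on $A$ whose probabilities are positive multiples of $1/(qL)$.
5. Draw a table uniformly at random. Given the table and the scores, draw the weights independently: an easy edge uses its cell, and any other edge uses the uniform distribution. Let $Q$ be the resulting law on $A^E$.
6. Predict the query weight by conditioning $Q$ on the visible weights.

### D. Algorithm Analysis

Proofs of all results appear in Appendix A.

*Theorem 1 (**Universality Theorem**):* Fix $A$ and $\varepsilon\in(0,1)$. On every graph with sufficiently many edges, SMA satisfies

$$\frac{\mathrm{Reg}}m\le\tau\!\left(\frac{1-\varepsilon}{\log q}\right)\log q+O\big((\log m)^{-\varepsilon/4}\big).$$

The implied constant depends only on $q$ and $\varepsilon$. In particular, if all but $o(m)$ edges are easy, SMA is universal and Bayes-matching.

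SMA sums over all tables and scores, so it is not scalable. A standard assumption shows that some such cost is unavoidable. Define the *density* of $G$ as the least $k$ such that every vertex set $U$ spans at most $k|U|$ edges. Feige's hypothesis [18] concerns random 3CNF formulas with $n$ variables and $\Delta n$ clauses. It states that, for arbitrarily large constants $\Delta$, no polynomial-time algorithm refutes most such formulas while never refuting a satisfiable one.

*Proposition 2:* Under Feige's hypothesis, no deterministic polynomial-time predictor is universal on all graphs of density at most 3, even for $A=\{-1,1\}$.

### E. Comparison to Fairness and Goodness

The product rule of [1] corresponds to trait models with $z_u=(f(u),g(u))$ and mean rating $f(u)g(v)$. Rules based on status, balance, blocks or latent factors give other trait models. If the weights come from any trait model and almost all edges are easy, then no method has an averaged squared error smaller than that of SMA by more than $o(1)$. This includes the algorithms and regressions of [1].

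Theorem 1 also supports the use of vertex scores in [1]. Under its hypothesis, it suffices to give an ordinary vertex of degree $d$ a score with $L^2q^d+1$ values, provided that the rule combining the scores is learned.

## V. Limits of Signed Edge Weight Prediction

For a subgraph $H$, write $d_H$ for its degrees. Let $\rho_H$ be (1) computed with these degrees and the original $m$.

*Theorem 2 (**Impossibility Theorem**):* Fix $A$ and $\varepsilon\in(0,1)$. Suppose the graphs of a sequence have subgraphs $H$ such that:

1. every vertex of $H$ has $d_H\ge(1+\varepsilon)\log_q\log m$;
2. every edge of $H$ has an end whose degree in $G$ is at least $B$, where $B/\log\log m\to\infty$;
3. at least $\varepsilon m$ edges of $H$ have $\rho_H(e)\log q\ge1+\varepsilon$.

Then there is $c=c(A,\varepsilon)>0$ such that, for large $m$, every predictor has $\mathrm{Gap}\ge c$.

In particular, this conclusion holds if $H$ has at least $\varepsilon m$ edges and all of them satisfy $\rho_H(e)\log q\ge1+2\varepsilon$.

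Together, Theorems 1 and 2 give our main result, which has no side conditions on the graphs.

*Theorem 3 (**Characterization Theorem**):* For any sequence of graphs with $m\to\infty$, the following are equivalent.

(a) On every finite scale there is a universal predictor.

(b) On every finite scale there is a Bayes-matching predictor.

(c) $\tau(\delta)\to0$ for every $\delta>0$.

Once the degrees at the ends of the edges are known, triangles, expansion and community structure play no further role in this question.

Exposure also measures how badly universality can fail.

*Proposition 3:* Fix $A$ and $\delta\in(0,1]$. The least possible regret $\mathrm{Reg}^*$ satisfies

$$\tau(\delta)\log q-\frac6\delta-o(1)\ \le\ \frac{\mathrm{Reg}^*}{m}\ \le\ \tau\!\left(\frac1{2\log q}\right)\log q+o(1).$$

On a fine enough scale, each exposed edge therefore costs almost as much as a blind guess.

## VI. Families of Weighted Signed Networks

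*Corollary 1 (**Sharp threshold on a fixed scale**):* Fix $A$ and $\varepsilon\in(0,1)$. Suppose either that all edges have the same pair of end degrees, or that the minimum degree is $\omega(\log\log m)$.

- If all but $o(m)$ edges have $\rho\log q\le1-\varepsilon$, a universal predictor exists.
- If at least $\varepsilon m$ edges have $\rho\log q\ge1+\varepsilon$, no predictor is Bayes-matching.

For end degrees $a\le b$, the impossible region thus has two boundaries, $a+b=\log_q m$ and $a=\log_q b$.

*Corollary 2 (**Sparse graphs with arbitrary hubs**):* Every sequence of graphs of density $o(\log\log m)$ has a universal predictor on every finite scale. For each $\delta>0$, some sequence of density at most $\delta\log\log m$ has no Bayes-matching predictor on some finite scale.

The positive statement covers all planar graphs. It also covers every network grown by adding users who create boundedly many edges on arrival, as in preferential attachment.

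## VII. Conclusion

- **Characterization:** Best predictors against trait models exist on all finite scales exactly when almost all edges have vanishing exposure.
- **Arbitrary weights:** In that case, the logarithmic-loss guarantee needs no assumption on the ratings.
- **Sharpness:** On a fixed scale, the threshold $1/\log q$ is exact for the graphs of Corollary 1.
- **What remains open:** We have not found the exact criterion on one fixed scale for every graph. Nor have we determined which graphs admit an efficient universal predictor.

## References

[1] S. Kumar, F. Spezzano, V. S. Subrahmanian, and C. Faloutsos, "Edge weight prediction in weighted signed networks," in *ICDM*, 2016.

[2] A. Ghasemian, H. Hosseinmardi, A. Galstyan, E. M. Airoldi, and A. Clauset, "Stacking models for nearly optimal link prediction in complex networks," *PNAS*, 2020.

[3] J. Leskovec, D. Huttenlocher, and J. Kleinberg, "Predicting positive and negative links in online social networks," in *WWW*, 2010.

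[4] T. Lizurej, T. Michalak, and S. Dziembowski, "On manipulating weight predictions in signed weighted networks," in *AAAI*, 2023.

[5] C. Gao, Y. Lu, and H. H. Zhou, "Rate-optimal graphon estimation," *Annals of Statistics*, 2015.

[6] E. Hazan, S. Kale, and S. Shalev-Shwartz, "Near-optimal algorithms for online matrix prediction," in *COLT*, 2012.

[7] Y. Chen, X. Xi, and C. L. Yu, "Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows," arXiv:2409.03980.

[8] H. Robbins, "Asymptotically subminimax solutions of compound statistical decision problems," in *Second Berkeley Symposium*, 1951.

[9] G. Valiant and P. Valiant, "Instance optimal learning of discrete distributions," in *STOC*, 2016.

[10] B. Wu, E. N. Weinstein, and D. M. Blei, "Bayesian empirical Bayes: Simultaneous inference from probabilistic symmetries," arXiv:2512.16239.

[11] A. Bhatt, Z. Wang, C. Wang, and L. Wang, "Universal graph compression: Stochastic block models," arXiv:2006.02643.

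[12] P. Delgosha and V. Anantharam, "Universal lossless compression of graphical data," arXiv:1909.09844.

[13] P. Delgosha and V. Anantharam, "A universal lossless compression method applicable to sparse graphs and heavy-tailed sparse graphs," arXiv:2107.08350.

[14] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Annals of Statistics*, 1999.

[15] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Information Theory*, 1975.

[16] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Information Theory*, 1993.

[17] A. Montanari, "Estimating random variables from random sparse observations," *European Trans. Telecommunications*, 2008.

[18] U. Feige, "Relations between average case complexity and approximation complexity," in *STOC*, 2002.

[19] A. Daniely, N. Linial, and S. Shalev-Shwartz, "More data speeds up training time in learning halfspaces over sparse vectors," in *NIPS*, 2013.

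## Appendix A: Proofs

We write $\mathrm{Ent}$ for Shannon entropy. By Pinsker's inequality, any two distributions $P,P'$ on $A\subset[-1,1]$ satisfy

$$(\operatorname{mean}P-\operatorname{mean}P')^2\le2\,\mathrm{KL}(P\,\|\,P').\tag{2}$$

### Proof for Proposition 1

Fix $M$ and an order, and draw $W$ from $M$. The expectation of the difference in Definition 1 is a sum over $t$. Its terms are the expected divergences between the true conditional law of the next weight and the predicted law. This sum is therefore at most $\mathrm{Reg}$. The excess squared error at each step is the expected squared difference of the two means. Apply (2) and average over orders. ∎

### Proof for Theorem 1: Universality

*Lemma 1:* Let $L\ge2$, $0<\theta\le1$ and $K\ge L^2/\theta$. Let $\bar X$ be the average of $K$ i.i.d. variables in $[0,1]$ with mean $\pi>0$. Put $R=\theta/L+(1-1/L)\bar X$. Then $\mathbb E\log(\pi/R)\le3/L$.

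*Proof:* Let $r=\mathbb ER$. Since $r\ge(1-1/L)\pi$, we have $\log(\pi/r)\le2/L$ and $\operatorname{Var}R\le r/K$. Moreover,

$$\log\frac rR\le\frac rR-1=\frac{r-R}{r}+\frac{(r-R)^2}{rR}.$$

Take expectations and use $R\ge\theta/L$. This gives $\mathbb E\log(r/R)\le L/(K\theta)\le1/L$. ∎

**Step 1: There are few tables.** An easy edge has $a+b\le s$ or $q^a\le b^{1-\varepsilon}$. Since $b\le m$, both cases give $a\le s$. Hence each easy edge is of one of two kinds:

- both ends are ordinary, and $q^{a+b}\le s\,m^{1-\varepsilon}$;
- it joins a hub $v$ to an ordinary vertex $u$ with $q^{d(u)}\le d(v)^{1-\varepsilon}$.

There are at most $(k+1)^3$ classes of degree at most $k$, and a class of degree $d$ has at most $2L^2q^d$ scores. Edges of the first kind thus give at most $4L^4(s+1)^7m^{1-\varepsilon}$ cells. Counting both directions, a hub $v$ lies in at most

$$4L^2\big(\log_q d(v)+1\big)^3d(v)^{1-\varepsilon}=O\big(L^2s^{-0.9\varepsilon}d(v)\big)$$

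cells, because $d(v)>s$. Degrees sum to $2m$, so there are $O(ms^{-0.4\varepsilon})$ cells in all. Each has at most $(qL)^q$ possible entries. The number $N$ of tables therefore satisfies

$$\log N=O(ms^{-\varepsilon/4}).\tag{3}$$

**Step 2: Fixing the hubs.** Fix $W$ and $M$ with $P_M(W)>0$. Delete the factors of the non-easy edges from the product defining $P_M(W)$. This cannot decrease its expectation. Next, fix the traits of the hubs at values for which the conditional expectation is at least the unconditional one. Call the result the *current likelihood*. It is at least $P_M(W)$.

Add a new trait $\bot$, and let the rating rule be uniform whenever either argument is $\bot$.

**Step 3: Replacing traits by scores.** We process the classes one at a time. Let $C$ be the next class, with degree $d$ and trait law $\mu$. Let $\zeta$ denote the traits outside $C$, distributed according to their current laws.

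For $u\in C$, let $\phi_u(x,\zeta)\in[0,1]$ be the product of the factors of the easy edges at $u$ when $z_u=x$. Note that $\phi_u(\bot,\zeta)\ge q^{-d}$. Put $\pi_u(\zeta)=\mathbb E_{x\sim\mu}\,\phi_u(x,\zeta)$. No edge joins two vertices of $C$, so the current likelihood is

$$Z=\mathbb E_\zeta\Big[F(\zeta)\prod_{u\in C}\pi_u(\zeta)\Big],$$

where $F$ collects the easy edges that avoid $C$. Let $\nu$ be the law of $\zeta$ reweighted by $F\prod_u\pi_u/Z$. Under $\nu$, every $\pi_u$ is positive almost surely.

Draw $x_1,\dots,x_{K_C}$ independently from $\mu$. Give the vertices of $C$ a new trait law, with mass $1/L$ on $\bot$ and mass $(1-1/L)/K_C$ on each $x_i$. This replaces $\pi_u$ by a quantity that is at least

$$R_u(\zeta)=\frac{q^{-d}}L+\Big(1-\frac1L\Big)\frac1{K_C}\sum_i\phi_u(x_i,\zeta).$$

By Jensen's inequality, the new likelihood $Z'$ satisfies

$$\log\frac{Z'}Z\ \ge\ \log\mathbb E_\nu\prod_{u\in C}\frac{R_u}{\pi_u}\ \ge\ \sum_{u\in C}\mathbb E_\nu\log\frac{R_u}{\pi_u}.$$

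The law $\nu$ does not depend on the $x_i$. By Lemma 1 with $\theta=q^{-d}$, the right side has expectation at least $-3|C|/L$ over the $x_i$. Fix a choice that achieves this bound, and pass to the next class.

The total loss in log-likelihood is at most $3|V|/L\le6m/L$. At the end, each trait is a function of a score distributed as in SMA, with $(C,0)$ standing for $\bot$.

**Step 4: Rounding.** Each cell now carries a distribution $p$ on $A$. The positive integers $\lfloor(L-1)q\,p(w)\rfloor+1$ sum to at most $qL$. Increase one of them until the sum is $qL$, and divide by $qL$. This gives a permitted table entry $\tilde p\ge(1-1/L)p$. Rounding all cells loses at most $2m/L$ in log-likelihood.

SMA draws the resulting table with probability $1/N$. If $\tau m$ edges are not easy, then

$$Q(W)\ge N^{-1}q^{-\tau m}e^{-8m/L}P_M(W).$$

Together with (3), this proves the regret bound. Proposition 1 gives the last assertion. ∎

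### Proof for Theorem 2: Impossibility

Call an edge *fresh* if no other edge of $G$ has the same ordered pair of traits.

*Lemma 2:* Let the traits be independent and let $(u,v)\in E$. Suppose $z_u$ and $z_v$ are uniform on sets of sizes $K_u$ and $K_v$. Suppose every vertex outside $\{u,v\}$ takes each value in the first set with probability at most $1/K_u$, and each value in the second with probability at most $1/K_v$. Then $(u,v)$ fails to be fresh with probability at most

$$\frac{1+d(v)}{K_u}+\frac{d(u)}{K_v}+\frac m{K_uK_v}.$$

*Proof:* The event $z_u=z_v$ has probability at most $1/K_u$. Outside this event, another edge with the same pair of traits has head $v$, has tail $u$, or avoids both vertices. Take a union bound over these three cases. ∎

We construct a random model in which a few users have long traits. A predictor that knows the model can read these traits from the surrounding weights. An edge between two such users will be fresh, so its weight cannot be learned from examples.

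**Step 1: The model.** Put $\alpha=\varepsilon/20$ and $\lambda=\log_q\log m$. Then

$$(1-4\alpha)(1+\varepsilon)\ge1+0.6\,\varepsilon.\tag{4}$$

Call a vertex *inert* if $d<\lambda$, *small* if $\lambda\le d<B$, and *big* if $d\ge B$. No vertex of $H$ is inert. Put

$$h(x)=\min\{d(x),\lceil2\log_qm\rceil\},\qquad h'(x)=\min\{d_H(x),\lceil2\log_qm\rceil\}.$$

Inert vertices share one fixed trait. Every other vertex $x$ independently takes one of two roles.

- With probability $1-\alpha$ it is *common*. Its trait is uniform in a palette of $K=\lceil(\log m)^{1+\varepsilon/2}\rceil$ colors. Small and big vertices use disjoint palettes.
- With probability $\alpha$ it is *rare*. It draws $\ell_x$ uniformly from $\{1,\dots,h(x)\}$, and its trait is a uniform word in $A^{\ell_x}$.

Let $T$ be a uniformly random function from ordered pairs of traits to $A$, and set $W(u,v)=T(z_u,z_v)$. Each value of $T$ defines a trait model $M_T$.

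**Step 2: Side information.** Let $S$ record all roles, all lengths, and the colors of the big common vertices. Since $\lambda\to\infty$ and $\log K=o(B)$,

$$\mathrm{Ent}(S)\le\sum_{x\text{ not inert}}\log(d(x)+1)+\sum_{x\text{ big}}\log K=o(m).$$

Let $Y$ be the weight of edge $t+1$. Let $\beta_t$ be its conditional mean given $T$, the order and the first $t$ weights. Let $\beta'_t$ be the conditional mean when $S$ is given as well. By (2) and the chain rule for mutual information,

$$\sum_t\mathbb E(\beta_t-\beta'_t)^2\le2\,\mathrm{Ent}(S)=o(m).\tag{5}$$

**Step 3: Target edges.** Call an edge from condition 3 a *target* if both its ends satisfy $d_H\ge\varepsilon d/4$. At most $\sum_x\varepsilon d(x)/4=\varepsilon m/2$ edges of $H$ have an end that violates this inequality. So there are at least $\varepsilon m/2$ targets.

Fix $t\ge(1-\alpha)m$, and condition on the query being a given target $(u,v)$. Let $\mathcal R$ be the event that both ends $x\in\{u,v\}$ are rare and satisfy

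$$(1-4\alpha)h'(x)\le\ell_x\le(1-3\alpha)h'(x).$$

At both ends, $h'\ge\varepsilon h/4$ and $h'\to\infty$. Hence $\Pr(\mathcal R)\ge(\alpha^2\varepsilon/8)^2$ for large $m$.

In Steps 4 and 5 we condition on $\mathcal R$ and on $\ell_u,\ell_v$. All $o(1)$ terms are uniform in these choices, in $t$, and in the vertex considered.

**Step 4: With probability $1-o(1)$, we have $\beta'_t=Y$.** For each vertex $x$ of $H$, fix in advance $h'(x)$ of its edges in $H$. Call such an edge *useful* if it is visible, its other end is common, and no other vertex among these ends has the same color.

By Chebyshev's inequality, with probability $1-o(1)$, a fraction at most $\alpha+o(1)$ of the fixed edges are hidden. The same bound holds for the fraction leading to rare vertices. Here we use that each neighbor accounts for at most two edges, and that the conditioning affects only two vertices. The expected fraction with a repeated color is at most $h'(x)/K=o(1)$. Thus, with probability $1-o(1)$,

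$$x\text{ has at least }(1-2\alpha-o(1))\,h'(x)\text{ useful edges.}\tag{6}$$

First let $x$ be small and common. Call it *decoded* if exactly one color in its palette agrees with $T$ on all visible edges between $x$ and big common vertices. The true color always agrees, and the test uses only $T$, $S$ and the visible weights.

By condition 2, the useful edges of $x$ all lead to big vertices. Given the traits and the order, the true color and a false color read pairwise distinct entries of $T$ on these edges. A false color therefore agrees on $j$ useful edges with probability $q^{-j}$. By (4), (6) and condition 1, a given vertex of $H$ is small, common and not decoded with probability at most

$$o(1)+Kq^{-(1-2\alpha-o(1))(1+\varepsilon)\lambda}=o(1).$$

Now consider $u$. By Markov's inequality and (6), with probability $1-o(1)$ it has at least $(1-2\alpha-o(1))h'(u)$ useful edges whose other ends are big or decoded. The colors at these ends are determined by $T$, $S$ and the visible weights.

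This set of edges depends only on the traits, the order, and the entries of $T$ between two colors. The entries between a word and a color are independent of all these. So the probability that some false word of length $\ell_u$ agrees on all these edges is at most

$$q^{(1-3\alpha)h'(u)}\,q^{-(1-2\alpha-o(1))h'(u)}=o(1).$$

The same argument applies to $v$. Hence, with probability $1-o(1)$, the data defining $\beta'_t$ determine $z_u$, $z_v$ and $Y=T(z_u,z_v)$.

**Step 5: With probability $1-o(1)$, the query is fresh.** Condition 3 and (4) give

$$q^{\ell_u}\ge d_H(v)^{1+\varepsilon/2},\qquad q^{\ell_v}\ge d_H(u)^{1+\varepsilon/2},\qquad q^{\ell_u+\ell_v}\ge m^{1+\varepsilon/2}.$$

The truncation in $h'$ preserves these bounds, since $2\log_qm\ge(1+\varepsilon)\log_qm$ and degrees are at most $m$. At both ends, $d\le4d_H/\varepsilon$ and $d_H\to\infty$. Lemma 2 now applies with $K_u=q^{\ell_u}$ and $K_v=q^{\ell_v}$, and its bound is $o(1)$.

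**Step 6: The gap.** Let $\hat Y\in[-1,1]$ be any predictor's value. Given traits and an order for which the query is fresh, $Y$ is uniform on $A$ and independent of the visible weights. Its conditional squared error is then at least the variance $\sigma_A^2$ of the uniform law on $A$. By Steps 3–5, for every $t\ge(1-\alpha)m$,

$$\mathbb E(\hat Y-\beta'_t)^2\ge c_0-o(1),\qquad c_0=\frac\varepsilon2\Big(\frac{\alpha^2\varepsilon}8\Big)^2\sigma_A^2 .$$

The excess error under $M_T$, averaged over $T$, equals $\mathbb E(\hat Y-\beta_t)^2$. We have

$$(\hat Y-\beta_t)^2\ge\tfrac12(\hat Y-\beta_t')^2-(\beta_t-\beta'_t)^2.$$

Sum over $t\ge(1-\alpha)m$ and use (5). The remaining terms of Gap are nonnegative, so some $M_T$ shows that $\mathrm{Gap}\ge\alpha c_0/2-o(1)$.

For the last assertion, discard the isolated vertices of $H$. Every edge of $H$ has $H$-degrees $a\le b$ with $b\ge\frac12\log_qm$ and

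$$a\ge(1+2\varepsilon)\log_qb\ge(1+\varepsilon)\lambda$$

for large $m$. So conditions 1–3 hold with $B=\frac12\log_qm$. ∎

### Proof for Theorem 3: Characterization

Theorem 1 with $\varepsilon=1/2$ shows that (c) implies (a). Proposition 1 shows that (a) implies (b).

Suppose (c) fails. Then for some $\delta\in(0,1)$, along a subsequence, at least $\delta m$ edges have $\rho>\delta$. Start with the subgraph formed by these edges. Repeatedly delete any vertex $x$ whose current degree is below $\delta d(x)/4$. This removes at most $\sum_x\delta d(x)/4=\delta m/2$ edges.

The remaining graph $H$ has at least $\delta m/2$ edges, and its vertices satisfy $\delta d/4\le d_H\le d$. Hence $\rho_H\ge\delta^2/4$ on all its edges. Choose a scale with $\log q\ge8/\delta^2$, so that $\rho_H\log q\ge2$. The last assertion of Theorem 2, with $\varepsilon=\delta/2$, shows that (b) fails. ∎

### Proof for Proposition 2

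Take a 3CNF formula with $n$ variables and $\Delta n$ clauses, where $\Delta\ge100$. Create a vertex for each clause. If its $j$th literal involves the variable $x$, add an edge from the clause to a vertex $(x,j)$, weighted by the sign of the literal. The graph has $m=3\Delta n$ edges and density at most 3.

Consider the model in which every vertex draws three independent uniform items: a position in $\{1,2,3\}$, a value in $\{\pm1\}$, and a pattern in $\{\pm1\}^3\setminus\{(-1,-1,-1)\}$. The weight of an edge is the head's value times the entry of the tail's pattern at the head's position.

Suppose the formula is satisfiable. Give each $(x,j)$ position $j$ and the value of $x$ in a satisfying assignment. Give each clause the pattern of truth values of its literals. These choices produce $W$, so $P_M(W)\ge6^{-3n}7^{-\Delta n}$.

Run a polynomial-time universal predictor in a fixed order, and let $Q(W)$ be the product of the probabilities it gives to the true weights. For large $n$ its regret is at most $m/100$. Every satisfiable formula then has

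$$Q(W)\ge e^{-0.03\Delta n}\,6^{-3n}\,7^{-\Delta n}\ge e^n8^{-\Delta n}.$$

In a random formula the signs are uniform given the graph, so $\mathbb E\,Q(W)=8^{-\Delta n}$. By Markov's inequality, $Q(W)\ge e^n8^{-\Delta n}$ has probability at most $e^{-n}$. Declaring the formula unsatisfiable whenever $Q(W)$ is below this value contradicts the hypothesis. ∎

### Proof for Proposition 3

The upper bound is Theorem 1 with $\varepsilon=1/2$.

For the lower bound, give each vertex $u$ a uniform trait from a set of size $K_u=\lceil e^{2d(u)/\delta}\rceil$. Use one set for each degree, and make these sets disjoint. Put $W(u,v)=T(z_u,z_v)$ for a uniformly random function $T$. Then

$$\mathrm{Ent}(W\mid T)\le\sum_u\log K_u\le 6m/\delta .$$

On an edge $(u,v)$ with $\rho>\delta$, we have $K_u\ge d(v)^2$, $K_v\ge d(u)^2$ and $K_uK_v\ge m^2$. Both degrees tend to infinity, because $b\ge\frac\delta2\log m$ and $a\ge\delta\log b$. By Lemma 2, the edge is fresh with probability $1-o(1)$. Given the traits, fresh edges have independent uniform weights. Hence

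$$\mathrm{Ent}(W)\ge(\tau(\delta)-o(1))\,m\log q.$$

In a fixed order, any predictor defines a distribution $Q$ on $A^E$, and

$$\mathrm{Reg}\ge\mathbb E\log\frac{P_{M_T}(W)}{Q(W)}\ge\mathrm{Ent}(W)-\mathrm{Ent}(W\mid T).$$

The claim follows. ∎

### Proof for Corollary 1

The positive statement is Theorem 1. For the negative statement, apply Theorem 2 with $H=G$. If the minimum degree is $\omega(\log\log m)$, take it as $B$. If all edges have the same end degrees, use the last assertion of the theorem with $\varepsilon/2$. ∎

### Proof for Corollary 2

Let $k$ be the density, and fix $\delta>0$. Both ends of an edge with $\rho>\delta$ have degree at least $a_0=\delta\log(\frac\delta2\log m)$. There are at most $2m/a_0$ such vertices, and they span at most $2km/a_0$ edges. If $k=o(\log\log m)$, this is $o(m)$, and Theorem 3 applies.

For the converse, take $n$ disjoint copies of the complete bipartite graph $K_{a,b}$, oriented arbitrarily, with $a=\lceil\frac\delta2\log\log n\rceil$ and $b=\lceil(\log n)^2\rceil$. For large $n$, the density is at most $a\le\delta\log\log m$. Every edge has $\rho\to\delta/4$, so condition (c) of Theorem 3 fails, and hence so does (b). ∎
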